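# Low-rank discretization for semi-definite and semi-infinite programming: the optimal order of rank for Hölder data

Claude

*Autonomous unpublished manuscript*

**Abstract** A discretization algorithm is developed for combined semi-definite and semi-infinite programs with continuous data on a $d$-dimensional cube, given a bound on the trace of an optimal solution. As in the method of Li, Teo, Yang and Wu, one grid point is added per iteration and every accumulation point is optimal. However, no semi-definite program has to be solved: any local minimizer of a factorized subproblem suffices, as does a finite descent procedure. If the constraint matrices are Hölder of order $s>0$ in the operator norm, accuracy $\varepsilon$ is reached with iterates of rank $O(\varepsilon^{-d/(2s+d)})$, uniformly in the order of the matrices. This improves the bound $O(\varepsilon^{-d/(2s)})$ that follows from the Barvinok–Pataki theorem, and it is best possible in the worst case. The same estimate relates a nonconvex semi-infinite quadratic program to its semi-definite relaxation.

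**Keywords** Combined semi-definite and semi-infinite programming · Discretization algorithm · Rank reduction · Burer–Monteiro factorization · Envelope constrained filter

## 1 Introduction

An envelope-constrained filter should pass as little noise as possible while its response stays inside a mask at every instant. After expansion in an orthonormal basis, its design is a quadratic program with a continuum of constraints. Li et al. (2007) lifted such programs to combined semi-definite and semi-infinite programming (SDSIP) problems. They showed that the lifting is exact for convex data, because a matrix of rank one then suffices. They also gave an algorithm for SDSIP problems on an interval, which solves a semi-definite program and then adds the most violated point of a dyadic grid. Their Theorem 4.1 states that all accumulation points are optimal if the first discretized feasible set is compact. More general index sets are treated in Li et al. (2006).

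Later work on adaptive discretization has bounded the number of iterations. A rate $O(1/k)$ holds for strongly convex costs under Slater's condition (Oustry and Cerulli 2025). Related schemes converge linearly or quadratically under nondegeneracy conditions (Flinth et al. 2019; Seidel and Küfer 2019). Applied to an SDSIP problem, such methods keep a full $n\times n$ matrix variable. For large $n$ this is expensive. Moreover, without convexity the rank of the answer matters, since it is the number of filters needed to realize it.

Low-rank solutions are well studied when there are finitely many constraints. With $M$ constraints, rank $\sqrt{2M}$ suffices (Barvinok 1995; Pataki 1998). For data of smoothness $s$ on a $d$-dimensional cube, piecewise polynomial approximation leaves $M=O(\varepsilon^{-d/s})$ constraints, which gives rank $O(\varepsilon^{-d/(2s)})$. Conditional gradient methods and random rounding give ranks of order $\varepsilon^{-2}\log M$ (Hazan 2008; So et al. 2008). General guarantees for local minimizers of the factorization $X=VV^T$ also require about $\sqrt{2M}$ columns (Burer and Monteiro 2005; Boumal et al. 2020). An error $O(1/r)$ with $r$ columns is known for special constraints, such as a fixed diagonal (Mei et al. 2017).

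In this paper, the conclusion of Theorem 4.1 of Li et al. (2007) is obtained for an algorithm whose matrix variable has low rank throughout and whose subproblems need only be solved locally. The data are assumed continuous, and a bound on the trace of one optimal solution must be known. For Hölder constraint matrices of order $s$, the rank used at accuracy $\varepsilon$ is

$$O\big(\varepsilon^{-d/(2s+d)}\big),$$

with a constant independent of $n$. We also construct problems on which every $\varepsilon$-solution has rank of this order. For Lipschitz data on an interval, the order $\varepsilon^{-1/2}$ is thus replaced by the sharp order $\varepsilon^{-1/3}$.

Several known ideas enter the proof. Freezing the few largest errors and moving in a direction of small curvature comes from discrepancy theory (Spencer 1985; Lovett and Meka 2015; Levy et al. 2017). Matoušek (1996) and Siegel (2023) combined discrepancy with smoothness to sparsify convex combinations. The log-determinant is the rank surrogate of Fazel et al. (2003), and second-order conditions for concave penalties were used to prove sparsity by Chen et al. (2010). The treatment of rank-deficient local minimizers follows Burer and Monteiro (2005).

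Section 2 formulates the problems. Section 3 proves a rank reduction theorem and applies it to nonconvex quadratic programs. Section 4 contains the algorithm and the main theorem. Section 5 gives the matching lower bound.

## 2 Problem formulations

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $A\bullet X=\operatorname{tr}(AX)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For vectors, $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm. Put $T=[0,1]^d$.

### 2.1 Filter banks with an orthonormal basis

Let $\varphi_1,\dots,\varphi_n$ be orthonormal in $L^2([0,\infty))$, for example Laguerre functions. For an input signal $s_{\rm in}$, let $\Theta(t)$ have the components $\int_0^\infty\varphi_i(u)s_{\rm in}(t-u)\,du$. Consider filters with coefficient vectors $x_1,\dots,x_r$, and put $X=\sum_ix_ix_i^T$. Their total noise gain is $\operatorname{tr}X$. Confining their total output power to a mask leads to

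$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad \xi^-(t)\le\Theta(t)\Theta(t)^T\bullet X\le\xi^+(t),\ \ t\in[0,1],\qquad X\succeq0. \tag{1}$$

A matrix of rank $r$ is realized by $r$ filters.

### 2.2 Semi-infinite quadratically constrained quadratic programming

Consider minimizing $f_0(x)$ subject to $f(t,x)\le0$ for $t\in T$, where

$$f_0(x)=x^TQ_0x+b_0^Tx+c_0,\qquad f(t,x)=x^TQ(t)x+b(t)^Tx+c(t)$$

and the coefficients are continuous. No convexity is assumed. If the lifted matrix of Li et al. (2007) is written as $\begin{pmatrix}1&x^T\\x&xx^T+Z\end{pmatrix}$, their SDSIP problem becomes

$$\min\ f_0(x)+Q_0\bullet Z\quad\text{s.t.}\quad f(t,x)+Q(t)\bullet Z\le0,\ \ t\in T,\qquad Z\succeq0. \tag{2}$$

### 2.3 Combined semi-definite and semi-infinite programming

The general problem is

$$
(\mathrm P_0)\qquad
\begin{aligned}
\inf\quad&C\bullet X\\
\text{s.t.}\quad&A_i\bullet X=a_i,\quad i=1,\dots,l,\\
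&g_q(t,X):=B_q(t)\bullet X-b_q(t)\le0,\quad t\in T,\ q=1,\dots,p,\\
&X\succeq0,
\end{aligned}
$$

where $B_q:T\to S^n$ and $b_q:T\to\mathbb R$ are continuous. Its optimal value is denoted by $v^*$. A matrix $X\succeq0$ is an *$\varepsilon$-solution* if

$$C\bullet X\le v^*+\varepsilon,\qquad |A_i\bullet X-a_i|\le\varepsilon,\qquad g_q(t,X)\le\varepsilon\qquad\text{for all } i,q,t.$$

The rank estimates use the following condition.

**Assumption 1** There are $s>0$ and $L>0$ with the following property. For each $q$ and each axis-parallel cube in $T$ of side $h$, some polynomial $P$ of total degree less than $s$, with coefficients in $S^n$, satisfies $\|B_q(t)-P(t)\|\le Lh^s$ on that cube.

By Taylor's formula, this holds if the derivatives of $B_q$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. In (1), suppose that $s$ is an integer and that $s_{\rm in}$ and its first $s$ derivatives lie in $L^2(\mathbb R)$. Bessel's inequality gives $\|\Theta^{(i)}(t)\|_2\le\|s_{\rm in}^{(i)}\|_{L^2}$ for $i\le s$. Hence Assumption 1 holds with $L$ independent of $n$ and of the basis.

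For $\tau>0$, we write

$$\Delta=\{X\succeq0:\operatorname{tr}X\le\tau\},\qquad R(\varepsilon)=\sqrt p\left(\frac{\tau L}{\varepsilon\sqrt p}\right)^{d/(2s+d)}.$$

## 3 Rank of approximate solutions

In this section, we construct a merit function that can be decreased at every matrix of large rank. The rank reduction theorem follows from this property.

Fix an integer $\mu\ge0$ and an even integer $\alpha\ge2$. Let $\Omega_j=\{0,2^{-j},2\cdot2^{-j},\dots,1\}^d$. For $j\ge\mu$, divide $T$ into cubes of side $2^{\mu-j}$. On each of them, let $I_jf$ be the polynomial of degree at most $2^\mu$ in each variable that interpolates $f$ at the points of $\Omega_j$. These polynomials agree on common faces. Let $\gamma\ge1$ be the Lebesgue constant of this interpolation, which depends only on $\mu$ and $d$.

Let $\varepsilon,\tau>0$ and an integer $N\ge\mu$ be given. For $\mu\le j\le N$ and a scalar or matrix function $f$ on $\Omega_N$, define

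$$
(\Lambda_jf)(t)=\begin{cases}f(t),&t\in\Omega_j,\\ (i-j)^2\,(f-I_{i-1}f)(t),&t\in\Omega_i\setminus\Omega_{i-1},\ j<i\le N.\end{cases}
$$

Put

$$K_j=l+4+p(2^j+1)^d,\qquad \rho_j=\big\lceil\sqrt{8K_j}\,\big\rceil,\qquad \sigma_j=\Big(\frac1{K_j}\sum_{q=1}^p\sum_{t\in\Omega_N\setminus\Omega_j}\|(\Lambda_jB_q)(t)\|^\alpha\Big)^{1/\alpha}.$$

Choose the least $j\ge\mu$ such that

$$64\sqrt\alpha\,\tau\sigma_j\le\varepsilon\rho_j. \tag{3}$$

It exists because $\sigma_N=0$. For this $j$ we write $\Lambda,K,\rho,\sigma$. The choice is computed from the data and uses neither $s$ nor $L$.

**Lemma 3.1**

(i) *Every scalar function $f$ on $\Omega_N$ satisfies $\max|f|\le3\gamma\max|\Lambda f|$.*

(ii) *Suppose that Assumption 1 holds with $d/\alpha<s\le2^\mu+1$. Then $2\rho\le c\,(\sqrt{l+p}+R(\varepsilon))$, where $c$ depends only on $s,d,\alpha,\mu$.*

*Proof* (i) Since $I_iI_{i-1}=I_{i-1}$, we have on $\Omega_N$

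$$f=I_jf+\sum_{i=j+1}^NI_i(f-I_{i-1}f).$$

The function $f-I_{i-1}f$ vanishes on $\Omega_{i-1}$. Therefore

$$\max|f|\le\gamma\Big(1+\sum_{k\ge1}k^{-2}\Big)\max|\Lambda f|\le3\gamma\max|\Lambda f|.$$

(ii) The interpolation reproduces polynomials of degree less than $s$, so

$$\|(B_q-I_{i-1}B_q)(t)\|\le(1+\gamma)L\,2^{(\mu+1-i)s}.$$

For any $\mu\le j<i\le N$, we have $p|\Omega_i|/K_j\le2^{(i-j)d}$. Hence

$$\sigma_j\le(1+\gamma)L\,2^{(\mu+1-j)s}\Big(\sum_{k\ge1}k^{2\alpha}2^{k(d-\alpha s)}\Big)^{1/\alpha}=c_1L\,2^{-js},$$

and the series converges because $\alpha s>d$. Also $\rho_j\ge\sqrt p\,2^{jd/2}$. Thus (3) holds whenever

$$2^{j(s+d/2)}\ge64\sqrt\alpha\,c_1\,\frac{\tau L}{\varepsilon\sqrt p}.$$

For the chosen $j$, either $j=\mu$ or this inequality fails at $j-1$. In both cases, $\sqrt p\,2^{jd/2}\le c_2(\sqrt p+R(\varepsilon))$. Since $\rho\le c_3(\sqrt l+\sqrt p\,2^{jd/2})$, the assertion follows. □

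List the matrices

$$C,\quad A_1,\dots,A_l,\quad(\Lambda B_q)(t)\ \ (1\le q\le p,\ t\in\Omega_N)$$

as $D_1,\dots,D_M$, and put $\mathcal DX=(D_i\bullet X)_{i=1}^M$. An index is called *fine* if it comes from a point $t\notin\Omega_j$, and *coarse* otherwise. There are $K-3$ coarse indices, and $\sum_{i\text{ fine}}\|D_i\|^\alpha=K\sigma^\alpha$.

Let $\beta\ge\alpha$ be the least even integer with $\beta K\le2^\beta$. For $z\in\mathbb R^M$, define

$$G_0(z)=\Big(\varepsilon^\alpha+\frac{4^\alpha}K\sum_iz_i^\alpha\Big)^{1/\alpha},\qquad G(z)=\Big(G_0(z)^\beta+\sum_iz_i^\beta\Big)^{1/\beta}.$$

The function $G$ is smooth and convex, with $G(0)=\varepsilon$ and $G(z)\ge\max\{\varepsilon,\|z\|_\infty\}$. Given a nonempty closed convex set $\mathcal Z\subset\mathbb R^M$, define on $\Delta$

$$\Psi(X)=\min_{y\in\mathcal Z}G(\mathcal DX-y),\qquad \Phi(X)=\frac1\rho\log\det\Big(I+\frac\rho\tau X\Big),\qquad F=\Psi+\varepsilon\Phi. \tag{4}$$

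The function $\Phi$ is concave, with $0\le\Phi\le1$ and $0\preceq\nabla\Phi\preceq I/\tau$ on $\Delta$.

**Lemma 3.2** *Let $X\in\Delta$ have rank at least $2\rho$, and put $\theta_0=\tau/(\alpha\rho^3)$. There is $H\in S^n$, with range contained in that of $X$, such that $\|H\|_F=1$, $\operatorname{tr}H=0$, $D_i\bullet H=0$ for all coarse $i$, and*

$$F(X+\theta H)\le F(X)-\frac{\varepsilon\rho\,\theta^2}{36\tau^2}$$

*whenever $0\le\theta\le\theta_0$ and $X+\theta H\succeq0$.*

*Proof* Let $y$ attain the minimum in (4). Put $z=\mathcal DX-y$ and $A=G_0(z)\ge\varepsilon$. Then $\|z\|_\alpha\le K^{1/\alpha}A/4$, so the set $J=\{i:|z_i|>A/4\}$ has at most $K$ elements.

Order the eigenvalues of $X$ decreasingly. Those numbered $\rho+1,\dots,2\rho$ lie in $(0,\tau/\rho]$. Let $\Pi$ be the orthogonal projection onto the span $U$ of corresponding orthonormal eigenvectors. Let $\mathcal T$ be the space of symmetric matrices $H=\Pi H\Pi$ satisfying

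$$\operatorname{tr}H=0,\qquad D_i\bullet H=0\ \ (i\text{ coarse or }i\in J),$$

$$\sum_iz_i^{\alpha-1}D_i\bullet H=0,\qquad\sum_iz_i^{\beta-1}D_i\bullet H=0.$$

These are at most $2K\le\rho^2/4$ linear conditions on a space of dimension $\rho(\rho+1)/2$. Hence $\dim\mathcal T\ge\rho^2/4$.

We first choose $H$. Put $\zeta_i=\theta_0\sqrt\rho\,\|D_i\|$ for fine $i$, and $\zeta_i=0$ for coarse $i$. By (3) and $K^{1/\alpha}\le\rho$,

$$\|\zeta\|_\alpha=\theta_0\sqrt\rho\,K^{1/\alpha}\sigma\le\frac\varepsilon{4\alpha}.$$

Define $w_i=\big(4(|z_i|+\zeta_i)/A\big)^{\alpha-2}$, with $w_i=1$ if $\alpha=2$. Hölder's inequality gives

$$\sum_{i\text{ fine}}w_i\|D_i\|^2\le\big(K^{1/\alpha}(1+1/\alpha)\big)^{\alpha-2}K^{2/\alpha}\sigma^2\le3K\sigma^2.$$

For an orthonormal basis $\{H_k\}$ of $\mathcal T$, we have

$$\sum_k(D_i\bullet H_k)^2\le\|\Pi D_i\Pi\|_F^2\le\rho\|D_i\|^2.$$

By averaging, some basis element $H$ satisfies

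$$\sum_iw_i(D_i\bullet H)^2\le\frac{12K\sigma^2}\rho. \tag{5}$$

Change its sign if necessary, so that $\nabla\Phi(X)\bullet H\le0$.

Next we bound the increase of $\Psi$. Put $e=\theta\mathcal DH$ and $Q=\sum_iw_ie_i^2$. Then $|e_i|\le\zeta_i$ for all $i$. In the Taylor expansion of $\sum_i(z_i+e_i)^\alpha$, the linear term vanishes by the definition of $\mathcal T$. Hence

$$G_0(z+e)^\alpha\le A^\alpha+\frac{4^\alpha\alpha^2}{2K}\sum_i(|z_i|+\zeta_i)^{\alpha-2}e_i^2=A^\alpha+\frac{8\alpha^2A^{\alpha-2}}KQ.$$

By concavity of the $\alpha$-th root,

$$G_0(z+e)\le A+\frac{8\alpha Q}{KA}. \tag{6}$$

If $e_i\ne0$, then $i\notin J$ and so $|z_i|+\zeta_i\le A/2$. For these $i$,

$$(|z_i|+\zeta_i)^{\beta-2}\le(A/2)^{\beta-\alpha}(A/4)^{\alpha-2}w_i\le(A/2)^{\beta-2}w_i.$$

The linear term in the expansion of $\sum_i(z_i+e_i)^\beta$ also vanishes, so

$$A^\beta+\sum_i(z_i+e_i)^\beta\le G(z)^\beta+\frac{\beta^2}2(A/2)^{\beta-2}Q.$$

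Taking the $\beta$-th root, and using $G(z)\ge A$ and $\beta K\le2^\beta$, we get

$$\|(A,z+e)\|_\beta\le G(z)+\frac{2\beta\,2^{-\beta}Q}A\le G(z)+\frac{2Q}{KA}. \tag{7}$$

Now $\Psi(X+\theta H)\le G(z+e)=\|(G_0(z+e),z+e)\|_\beta$. Combining (6) and (7) by the triangle inequality, and then using (5) and (3), we obtain

$$\Psi(X+\theta H)-\Psi(X)\le\frac{9\alpha Q}{K\varepsilon}\le\frac{108\,\alpha\sigma^2\theta^2}{\rho\varepsilon}\le\frac{\varepsilon\rho\,\theta^2}{36\tau^2}. \tag{8}$$

Finally we bound the decrease of $\Phi$. Put $M_\theta=(I+\rho(X+\theta H)/\tau)^{-1}$. The space $U$ is invariant under $X+\theta H$, and $0\preceq X+\theta H\preceq(2\tau/\rho)I$ on $U$. Thus $M_\theta\succeq I/3$ on $U$, and

$$\frac{d^2}{d\theta^2}\Phi(X+\theta H)=-\frac\rho{\tau^2}\operatorname{tr}(M_\theta HM_\theta H)\le-\frac\rho{9\tau^2}.$$

This holds along the whole segment, and the first derivative at $0$ is nonpositive. Hence

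$$\Phi(X+\theta H)\le\Phi(X)-\frac{\rho\theta^2}{18\tau^2}.$$

Together with (8), this proves the lemma. □

A *reducing move* replaces $X$ by $X+\theta H$, where $\theta$ is the largest number in $[0,\theta_0]$ with $X+\theta H\succeq0$. It preserves the trace and the coarse components of $\mathcal DX$, and it increases neither $F$ nor the rank. If $\theta<\theta_0$, the rank falls. If $\theta=\theta_0$, then $F$ falls by at least $\varepsilon/(36\alpha^2\rho^5)$.

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $X_0\succeq0$ have trace $\tau>0$, and let $\varepsilon>0$. Then there is $X\succeq0$ such that*

$$\operatorname{tr}X=\tau,\qquad C\bullet X=C\bullet X_0,\qquad A_i\bullet X=A_i\bullet X_0\quad(i=1,\dots,l),$$

$$\max_{q}\max_{t\in T}|B_q(t)\bullet(X-X_0)|\le\varepsilon,\qquad\operatorname{rank}X\le c\,\big(\sqrt{l+p}+R(\varepsilon)\big).$$

*The constant $c$ depends only on $s$ and $d$.*

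*Proof* Take the least $\alpha$ and $\mu$ allowed in Lemma 3.1(ii). Take $N\ge\mu$ so large that $\|B_q(t)-B_q(t')\|\le\varepsilon/(2\tau)$ whenever $\|t-t'\|_\infty\le2^{-N}$. Let $\mathcal Z=\{\mathcal DX_0\}$, so that $F(X_0)\le2\varepsilon$.

Starting at $X_0$, make reducing moves as long as the rank is at least $2\rho$. Each move lowers the rank or lowers $F\ge0$ by a fixed amount, so the process ends. The final matrix $X$ has rank less than $2\rho$ and satisfies the stated equalities. Moreover,

$$\|\mathcal D(X-X_0)\|_\infty\le F(X)\le2\varepsilon.$$

By Lemma 3.1(i), $|B_q(t)\bullet(X-X_0)|\le6\gamma\varepsilon$ on $\Omega_N$. By the choice of $N$, the bound $(6\gamma+1)\varepsilon$ holds on $T$. Replace $\varepsilon$ by $\varepsilon/(6\gamma+1)$ and apply Lemma 3.1(ii). □

**Corollary 3.1** *Suppose that $Q(\cdot)$ satisfies Assumption 1. Let $(x,Z)$ be feasible for (2), let $\tau=\operatorname{tr}Z$, and let $\varepsilon>0$. Then there are vectors $x_1,\dots,x_r$ with mean $x$ such that*

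$$\frac1r\sum_{i=1}^rf_0(x_i)=f_0(x)+Q_0\bullet Z,\qquad\frac1r\sum_{i=1}^rf(t,x_i)\le\varepsilon\quad(t\in T),$$

*and $r\le c\,\big(1+(\tau L/\varepsilon)^{d/(2s+d)}\big)$, where $c$ depends only on $s$ and $d$.*

*Proof* If $Z=0$, take $r=1$ and $x_1=x$. Otherwise apply Theorem 3.1 to $Z$, with $C=Q_0$, $l=0$, $p=1$ and $B_1=Q$. Write the resulting matrix as $Z'=\sum_{i=1}^ku_iu_i^T$, where $k=\operatorname{rank}Z'$. The $2k$ vectors $x\pm\sqrt k\,u_i$ have mean $x$ and covariance $Z'$. The two averages are therefore $f_0(x)+Q_0\bullet Z'$ and $f(t,x)+Q(t)\bullet Z'$. □

**Remark 1** If $Q_0$ and all $Q(t)$ are positive semi-definite, then $Z$ can be discarded in (2), so one vector suffices with $\varepsilon=0$. This is the equivalence proved in Sect. 3 of Li et al. (2007). Corollary 3.1 describes what remains of it without convexity. Its order is sharp by Remark 3 below.

## 4 Discretization algorithm

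Theorem 3.1 starts from a matrix that may have full rank. We now show that $(\mathrm P_0)$ can be solved without passing through such a matrix.

For $X\in\Delta$, let $y$ attain the minimum in (4), and put

$$W=\sum_i\partial_iG(\mathcal DX-y)\,D_i,\qquad \operatorname{gap}(X)=\max_{S\in\Delta}W\bullet(X-S).$$

The maximum is attained at a matrix $S=uu^T$. Here $u=0$ if $W\succeq0$. Otherwise $u$ is an eigenvector for the least eigenvalue of $W$, with $\|u\|_2^2=\tau$. A *rank-one move* is the conditional gradient step (Hazan 2008)

$$X\mapsto X+\theta_1(S-X),\qquad\theta_1=\frac{\varepsilon^2}{168\beta\Gamma^2},\qquad\Gamma=\varepsilon+\tau\Big(\sum_{i=1}^M\|D_i\|^\alpha\Big)^{1/\alpha}.$$

The *descent procedure* starts from any matrix in $\Delta$ of rank less than $2\rho$, such as $0$. While $\operatorname{gap}(X)>2\varepsilon$, it makes one rank-one move, followed by reducing moves for as long as the rank equals $2\rho$.

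**Lemma 4.1**

(i) *For all $X,X'\in\Delta$, we have $\Psi(X)\le\Psi(X')+\operatorname{gap}(X)$.*

(ii) *The descent procedure stops after $O\big(\beta(\Gamma/\varepsilon)^3+\alpha^2\rho^5\Gamma/\varepsilon\big)$ moves, with an absolute constant. All its iterates have rank at most $2\rho$.*

(iii) *Let $V$ be a local minimizer of $F(VV^T)$ over $\{V\in\mathbb R^{n\times2\rho}:\|V\|_F^2\le\tau\}$. Then $X=VV^T$ has rank less than $2\rho$, and $\operatorname{gap}(X)\le\varepsilon$.*

*Proof* (i) Put $z=\mathcal DX-y$. The optimality of $y$ gives $\nabla G(z)^T(y'-y)\le0$ for all $y'\in\mathcal Z$. By convexity,

$$G(\mathcal DX'-y')\ge G(z)+W\bullet(X'-X)\ge\Psi(X)-\operatorname{gap}(X).$$

Minimizing over $y'$ proves (i).

(ii) For $\nu\ge2$, the function $h=\|\cdot\|_\nu^2$ satisfies

$$h(w+e)\le h(w)+\nabla h(w)^Te+(\nu-1)h(e);$$

see Dümbgen et al. (2010). By concavity of the square root, for $w\ne0$,

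$$\|w+e\|_\nu\le\|w\|_\nu+(\nabla\|w\|_\nu)^Te+\frac{(\nu-1)\|e\|_\nu^2}{2\|w\|_\nu}. \tag{9}$$

Since $G_0(z)=\|(\varepsilon,4K^{-1/\alpha}z)\|_\alpha$, it follows that

$$|G_0(z+e)-G_0(z)|\le4\|e\|_\alpha,\qquad G_0(z+e)\le G_0(z)+\nabla G_0(z)^Te+\frac{8\alpha}\varepsilon\|e\|_\alpha^2.$$

Apply (9) again to $G(z)=\|(G_0(z),z)\|_\beta$. The increment of the argument has $\ell_\beta$ norm at most $5\|e\|_\alpha$, and the partial derivative in the first coordinate lies in $[0,1]$. Hence

$$|G(z+e)-G(z)|\le5\|e\|_\alpha,\qquad G(z+e)\le G(z)+\nabla G(z)^Te+\frac{21\beta}\varepsilon\|e\|_\alpha^2.$$

For $X,X'\in\Delta$, we have $\|\mathcal D(X'-X)\|_\alpha\le2\Gamma$. Thus the oscillation of $F$ on $\Delta$ is at most $11\Gamma$. Since $\Phi$ is concave and $\nabla\Phi(X)\bullet(S-X)\le1$, we also get, for $0\le\theta\le1$,

$$F(X+\theta(S-X))\le F(X)-\theta\,(\operatorname{gap}(X)-\varepsilon)+\frac{84\beta\Gamma^2}\varepsilon\theta^2. \tag{10}$$

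So each rank-one move of the procedure lowers $F$ by at least $\varepsilon^3/(336\beta\Gamma^2)$. It raises the rank by at most one. Among the reducing moves that follow it, at most one has $\theta<\theta_0$, and each of the others lowers $F$ by at least $\varepsilon/(36\alpha^2\rho^5)$. This proves (ii).

(iii) Suppose that $\operatorname{rank}V=2\rho$. The matrix $H$ of Lemma 3.2 can be written as $VH'V^T$ with $H'$ symmetric. For small $\theta>0$, the matrix $V(I+\theta H')^{1/2}$ is a feasible factor of $X+\theta H$, close to $V$, with a smaller value. This contradicts local minimality.

Hence $Vw=0$ for some unit vector $w$. Then $\sqrt{1-\theta}\,V+\sqrt\theta\,uw^T$ is a feasible factor of $X+\theta(S-X)$, and it tends to $V$ as $\theta\to0$. Local minimality and (10) give $\operatorname{gap}(X)\le\varepsilon$. □

The algorithm keeps a finite set $E$ of grid points, enlarged by the rule of Li et al. (2007), and a lower bound $v$ on the optimal value. Its *stage* $m$ uses a tolerance $\varepsilon_m$ and a grid level $N_m$.

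**Discretization algorithm**

Choose $\tau>0$, the integers $\alpha$ and $\mu$, positive numbers $\varepsilon_m\to0$, and strictly increasing integers $N_m\ge\max\{1,\mu\}$.

*Step 1.* Set $E=\Omega_1$, $v=-\tau\|C\|$ and $k=m=1$.

*Step 2.* Make the construction of Sect. 3 with $\varepsilon=\varepsilon_m$, $N=N_m$ and the polyhedron

$$\mathcal Z=\big\{(y_0,a_1,\dots,a_l,\Lambda f_1,\dots,\Lambda f_p):\ y_0\le v+\varepsilon,\ f_q\in\mathbb R^{\Omega_N},\ f_q\le b_q\text{ on }E\big\}.$$

Find $X\in\Delta$ with $\operatorname{gap}(X)\le2\varepsilon$, either by the descent procedure or from any local minimizer in Lemma 4.1(iii).

*Step 3.* If $\Psi(X)>3\varepsilon$, replace $v$ by $v+\varepsilon$ and return to Step 2. Otherwise set $X_k=X$.

*Step 4.* Let $(q_k,t_k)$ maximize $g_q(t,X_k)$ over $1\le q\le p$ and $t\in\Omega_N$. Add $t_k$ to $E$.

*Step 5.* If $g_{q_k}(t_k,X_k)\le9\gamma\varepsilon$, end the stage and increase $m$ by one. In either case, increase $k$ by one and return to Step 2.

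The error between grid points is measured by

$$\omega_m=\max\big\{|g_q(t,X)-g_q(t',X)|:\ X\in\Delta,\ 1\le q\le p,\ t,t'\in T,\ \|t-t'\|_\infty\le2^{-N_m}\big\}.$$

By uniform continuity, $\omega_m\to0$.

**Theorem 4.1** *Suppose that $(\mathrm P_0)$ has an optimal solution of trace at most $\tau$. Then:*

(i) *Every stage is finite. The sequence $\{X_k\}$ is bounded, and each of its accumulation points is an optimal solution of $(\mathrm P_0)$.*

(ii) *The last iterate of stage $m$ is a $(9\gamma\varepsilon_m+\omega_m)$-solution.*

(iii) *If Assumption 1 holds with $d/\alpha<s\le2^\mu+1$, then throughout stage $m$ the matrix variable has rank at most*

$$c\left(\sqrt{l+p}+p^{s/(2s+d)}\Big(\frac{\tau L}{\varepsilon_m}\Big)^{d/(2s+d)}\right).$$

*The constant $c$ depends only on $s,d,\alpha,\mu$. In particular, it is independent of $n$ and $N_m$.*

*Proof* Let $X^*\in\Delta$ be optimal. We first show that $v\le v^*$ at all times. This holds initially. If $v+\varepsilon\ge v^*$ in Step 2, then $\mathcal DX^*\in\mathcal Z$, so $\Psi(X^*)=\varepsilon$. Lemma 4.1(i) then gives $\Psi(X)\le3\varepsilon$. Hence Step 3 increases $v$ only when $v+\varepsilon<v^*$. This proves the claim, and it shows that each stage has finitely many such increases.

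When $X_k$ is accepted in stage $m$, there is $y\in\mathcal Z$ with $\|\mathcal DX_k-y\|_\infty\le3\varepsilon_m$. Let $f_1,\dots,f_p$ be the functions that define $y$. By Lemma 3.1(i),

$$|B_q(t)\bullet X_k-f_q(t)|\le9\gamma\varepsilon_m\qquad(t\in\Omega_{N_m}).$$

Consequently, with $E$ as in Step 2,

$$C\bullet X_k\le v^*+4\varepsilon_m,\qquad|A_i\bullet X_k-a_i|\le3\varepsilon_m,\qquad g_q(t,X_k)\le9\gamma\varepsilon_m\quad(t\in E). \tag{11}$$

If Step 5 does not end the stage, then $t_k$ is a new point by (11). Since $\Omega_{N_m}$ is finite, every stage is finite. Moreover,

$$\max_{q}\max_{t\in T}g_q(t,X_k)\le g_{q_k}(t_k,X_k)+\omega_m. \tag{12}$$

Assertion (ii) follows from (11), (12) and the test in Step 5.

The stage number tends to infinity with $k$, and all $X_k$ lie in the compact set $\Delta$. Suppose that $X_{k_i}\to\bar X$. Passing to a further subsequence, we may assume that $q_{k_i}=\bar q$ and $t_{k_i}\to\bar t$. The point $t_{k_i}$ belongs to $E$ when $X_{k_{i+1}}$ is computed. Hence (11) gives

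$$g_{\bar q}(\bar t,\bar X)=\lim_{i\to\infty}g_{\bar q}(t_{k_i},X_{k_{i+1}})\le0.$$

Taking limits in (12), we see that $\bar X$ satisfies all the inequality constraints. By (11), it also satisfies the equalities and $C\bullet\bar X\le v^*$. This proves (i).

With either choice in Step 2, the matrix variable has rank at most $2\rho$. So (iii) follows from Lemma 3.1(ii). □

**Remark 2** Under the hypotheses of Theorem 4.1 of Li et al. (2007), any positive bound on the trace over their compact set $\mathcal F_1$ can serve as $\tau$. No dual solution or constraint qualification is needed. Every $s>0$ is covered by a suitable choice of $\alpha$ and $\mu$. Since the rank bound is independent of $N_m$, one may always take grids with $\omega_m\le\varepsilon_m$.

The descent procedure stores $X$ in $O(n\rho)$ numbers. Each move needs a convex minimization over $\mathcal Z$, whose size is independent of $n$, and either one extreme eigenvector or linear algebra on the range of $X$. The bound in Lemma 4.1(ii) depends on the data matrices only through operator norms.

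There are two limitations. Unlike the iterates of Li et al. (2007), ours satisfy the equality constraints only to within $3\varepsilon_m$. Also, the rank bound is informative only while it is less than $n$, so it concerns problems of large order.

## 5 Sharpness of the rank bound

We now show that no algorithm can improve the order in Theorem 4.1(iii) on the class defined by Assumption 1, whatever rank it allows itself internally.

### 5.1 An orthogonal basis of $S^n$

Let $n$ be a power of two. Form all Kronecker products of order $n$ of the real Pauli matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

These $n^2$ products are orthogonal matrices, and they are pairwise orthogonal in the Frobenius inner product. Each is symmetric or skew-symmetric, so the symmetric ones form an orthogonal basis of $S^n$. Let $\mathcal U$ be this basis without $I$. Its members have trace zero and operator norm one. Parseval's identity gives

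$$n\|X\|_F^2=(\operatorname{tr}X)^2+\sum_{U\in\mathcal U}(U\bullet X)^2,\qquad X\in S^n. \tag{13}$$

### 5.2 The lower bound

**Theorem 5.1** *Let $s,L,\tau>0$ and integers $d,p\ge1$ be given, and let $0<\varepsilon\le\min\{\tau/2,\ \tau L/\sqrt p\}$. For a suitable $n$, there is a feasible problem $(\mathrm P_0)$, with the single equality constraint $\operatorname{tr}X=\tau$ and satisfying Assumption 1, all of whose $\varepsilon$-solutions have rank at least $c'R(\varepsilon)$. The constant $c'>0$ depends only on $s$ and $d$.*

*Proof* Fix a $C^\infty$ function $\chi$ supported in $(0,1)^d$, with maximum $\kappa>0$ and minimum $-\kappa$. Scale it so that $\kappa\le1$ and its partial derivatives of order $\lceil s\rceil$ are bounded by $d^{-\lceil s\rceil}$. Put

$$k=\Big\lfloor\big(\tau L/(\varepsilon\sqrt p)\big)^{2/(2s+d)}\Big\rfloor\ge1,$$

and let $n$ be the largest power of two with $n^2\le pk^d$. Then

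$$n\ge2^{-1-d/2}R(\varepsilon),\qquad \frac{n\varepsilon k^s}L\le\tau. \tag{14}$$

Divide $T$ into $k^d$ cubes of side $1/k$, with lower corners $t_\nu$. Since $|\mathcal U|\le pk^d$, we can choose matrices $U_{q,\nu}\in\mathcal U\cup\{0\}$ among which every member of $\mathcal U$ occurs. Set

$$C=0,\qquad b_q=0,\qquad B_q(t)=Lk^{-s}\sum_\nu\chi\big(k(t-t_\nu)\big)U_{q,\nu}.$$

The summands have disjoint supports. On a cube of side $h\ge1/k$, the zero polynomial approximates $B_q$ to within $Lk^{-s}\le Lh^s$. On a cube of side $h<1/k$, a Taylor polynomial of degree $\lceil s\rceil-1$ does so to within $Lk^{-s}(kh)^{\lceil s\rceil}\le Lh^s$. Thus Assumption 1 holds. The matrix $\tau I/n$ is feasible.

Let $X$ be an $\varepsilon$-solution. Then $\operatorname{tr}X\ge\tau/2$. Since $\chi$ takes both values $\pm\kappa$, we have $|U\bullet X|\le\varepsilon k^s/(\kappa L)$ for all $U\in\mathcal U$. By (13), (14) and the Cauchy–Schwarz inequality,

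$$n\|X\|_F^2\le(\operatorname{tr}X)^2+\frac{\tau^2}{\kappa^2}\le\Big(1+\frac4{\kappa^2}\Big)(\operatorname{tr}X)^2\le\Big(1+\frac4{\kappa^2}\Big)(\operatorname{rank}X)\,\|X\|_F^2.$$

Hence $\operatorname{rank}X\ge n/(1+4\kappa^{-2})$, and (14) completes the proof. □

**Remark 3** In Theorem 5.1 we have $l=1$ and $R(\varepsilon)\ge\sqrt p$. So the upper bounds of Theorems 3.1 and 4.1 are attained, up to a constant, jointly in $\varepsilon$, $\tau$, $L$ and $p$.

The same example shows that Corollary 3.1 is sharp. Take $p=1$, $f_0(x)=x^Tx$, $f(t,x)=x^TB_1(t)x$ and $(x,Z)=(0,\tau I/n)$. Any vectors with the properties in that corollary give an $\varepsilon$-solution $r^{-1}\sum_ix_ix_i^T$, so $r\ge c'R(\varepsilon)$. Sharpness is not claimed for the special data of (1).

## 6 Conclusion

For SDSIP problems with continuous data and a known bound on the trace of an optimal solution, discretization remains convergent when the semi-definite subproblems are replaced by low-rank subproblems that are solved only locally. For constraint matrices of Hölder order $s$ on a $d$-dimensional cube, rank of order $\varepsilon^{-d/(2s+d)}$ suffices throughout the computation, uniformly in the order of the matrices. In the worst case, this rank is needed even to represent an $\varepsilon$-solution.
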